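\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\factor}{\lceil 1/\eps\rceil}
\newcommand{\SLF}{\mathrm{SLF}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{$\eps$-Clairvoyant Flow Time Scheduling via Truncated Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Gupta, Kaplan, Lindermayr, Schl\"oter, and
Yingchareonthawornchai [FOCS'25] that Shortest Lower-Bound First (SLF) is
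$\factor$-competitive for $\eps$-clairvoyant total flow time on one machine, for every
$\eps\in(0,1]$. The proof carries one explicit inequality from each arrival or
completion to the next.
\end{abstract}

\section{Introduction}

A finite set of jobs arrives online at a single machine, which may preempt them freely.
The goal is to minimize the total flow time, that is, the sum over all jobs of the time
from arrival to completion. If processing times are revealed on arrival, then Shortest
Remaining Processing Time (SRPT) is optimal~\cite{Sch68,Smi78}. In the
$\eps$-clairvoyant model, due to Yingchareonthawornchai and Torng~\cite{YT17}, the
scheduler learns the processing time $p_j>0$ of job $j$ only after it has spent
$(1-\eps)p_j$ units of work on $j$.

Gupta, Kaplan, Lindermayr, Schl\"oter, and Yingchareonthawornchai~\cite{G25} introduced
the algorithm Shortest Lower-Bound First (SLF) for this model. They proved the following
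theorem, along with a matching lower bound for deterministic algorithms.

\begin{theorem}[\cite{G25}]\label{thm:main}
Let $\eps\in(0,1]$. On a single machine, the total flow time of the deterministic
$\eps$-clairvoyant algorithm SLF is at most $\factor$ times the optimum.
\end{theorem}

The same authors later gave a shorter proof~\cite{G26a}, which is the simplest one we
know of and the starting point for this note. They also used dual fitting to analyze a
different algorithm in a more general model~\cite{G26b}; in the present setting, that
result gives a ratio of $O(1/\eps)$. Further background can be found in~\cite{G25,G26b}.
Here we give a new, self-contained proof of Theorem~\ref{thm:main}.

\subsection{Technical Overview}

Like \cite{G25,G26a}, we show that SLF never has more than $\factor$ times as many active
jobs as an optimal schedule. Those proofs fix a target time and cut the schedule into
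intervals that depend on what SLF does up to that time. In~\cite{G26a}, this involves
frozen jobs, leaders, a Switching Lemma, and a Fast Forward Lemma that constructs a set
of jobs with large remaining volume. Two changes let us do without all of these.

\paragraph{Truncated Volumes instead of Prefixes.}
The earlier proofs compare the volumes of the largest jobs in the two queues. We instead
sum over all jobs, but cap the contribution of each. For a threshold $x$, the cap in the
optimal schedule is $\factor x$. The cap in SLF's schedule starts at $x/\eps$ and falls
with the work done on the job until it reaches $x$. The invariant is that, for every $x$,
SLF's sum is at most that of the optimal schedule. For small $x$, this compares the
numbers of active jobs.

\paragraph{Single Steps instead of Fast Forwarding.}
The falling cap gives SLF credit for exploring a long job. As a result, any work on a job
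whose lower bound is at most $x$ reduces SLF's sum at full rate, even during Round-Robin,
and no schedule can reduce its own sum faster. This preserves the invariant for large
thresholds. On the remaining thresholds, SLF's sum has slope $n$ or $n-1$ in $x$, where
$n$ is the number of its jobs, while the other sum is concave with integer slopes.
So the invariant extends to them as well. Neither argument refers to the future of the
schedule.

\medskip
Some ingredients are classical. Local competitiveness goes back to the analysis of
SRPT~\cite{Sch68}. Passing between sums of largest entries and truncated sums is standard
in majorization theory~\cite{MOA11}. Tracking the work that is relevant to a priority
threshold is common in queueing theory; see, e.g., \cite{GSH18,SH21}, and \cite{SGM21}
for comparisons at scaled thresholds. Our contribution is an invariant of this kind for
SLF, and its proof.

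\section{The Shortest-Lower-Bound-First Algorithm}

We recall the algorithm from~\cite{G25}. Let $e_j(t)$ be the work that SLF has done on
job $j$ by time $t$, and let $r_j(t)=p_j-e_j(t)$. A job is \emph{active} at time $t$ if it
has arrived by time $t$ and $r_j(t)>0$. We write $\SLF(t)$ for the set of these jobs, and
abbreviate $\alpha:=(1-\eps)/\eps$.

\begin{defn}[Known Jobs and Estimates]
An active job $j$ is \emph{known} at time $t$ if $r_j(t)\le\eps p_j$, or equivalently
$e_j(t)\ge\alpha\, r_j(t)$, and \emph{unknown} if not. Its \emph{estimate} is
\[
\eta_j(t):=
\begin{cases}
r_j(t) & \text{if $j$ is known,}\\
e_j(t)/\alpha & \text{if $j$ is unknown.}
\end{cases}
\]
\end{defn}

Whenever there are active jobs, SLF considers those of minimum estimate.
\begin{enumerate}[nosep]
\item If one of them is known, it runs one such known job, chosen arbitrarily.
\item If all of them are unknown, it shares the machine equally among them.
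\end{enumerate}

For $\eps=1$ every job is known, so we never divide by $\alpha=0$. The two formulas for
$\eta_j$ agree at the moment when $j$ becomes known, so estimates are continuous in time.
By definition, every active job satisfies
\begin{equation}\label{eq:estimate}
r_j(t)\ge\eta_j(t)
\qquad\text{and}\qquad
e_j(t)\ge\alpha\,\eta_j(t).
\end{equation}

\section{Analysis}

Fix $\eps\in(0,1]$ and put $k:=\factor$. Fix also an optimal schedule, with remaining
processing times $r^*_j(t)$ and active jobs $\OPT(t)$.

\begin{lemma}\label{lem:local}
For every $t\ge0$, we have $|\SLF(t)|\le k\cdot|\OPT(t)|$.
\end{lemma}

The total flow time of a schedule is the integral of its number of active jobs, so
Lemma~\ref{lem:local} implies Theorem~\ref{thm:main}.

\paragraph{Terminology.}
For a \emph{threshold} $x\ge0$, let
\[
w_j(t,x):=\min\bigl\{r_j(t),\ \max\{x,\ x/\eps-e_j(t)\}\bigr\}.
\]
Since $x/\eps-x=\alpha x$, we can also write
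\begin{equation}\label{eq:cases}
w_j(t,x)=
\begin{cases}
\min\{p_j,\,x/\eps\}-e_j(t) & \text{if } e_j(t)\le\alpha x,\\
\min\{r_j(t),\,x\} & \text{if } e_j(t)\ge\alpha x.
\end{cases}
\end{equation}
The \emph{truncated volumes} of the two schedules are
\[
W(t,x):=\sum_{j\in\SLF(t)}w_j(t,x)
\qquad\text{and}\qquad
W^*(t,x):=\sum_{j\in\OPT(t)}\min\{r^*_j(t),\,kx\}.
\]

\begin{lemma}[Invariant]\label{lem:invariant}
For all $t\ge0$ and $x\ge0$, we have $W(t,x)\le W^*(t,x)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Choose $x>0$ such that $x\le r_j(t)$ for all $j\in\SLF(t)$. Then
\[
x\cdot|\SLF(t)|\le W(t,x)\le W^*(t,x)\le kx\cdot|\OPT(t)|. \qedhere
\]
\end{proof}

We prove Lemma~\ref{lem:invariant} by induction over arrivals and completions.
Section~\ref{sec:step} handles the time between two such events, and
Section~\ref{sec:induction} adds the arrivals.

\subsection{Single Step Lemma}\label{sec:step}

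Let $t_0<t_1$ be such that no job arrives and SLF completes no job in the open interval
$(t_0,t_1)$. We need only one fact about SLF on this interval: its minimum estimate first
rises to a peak $\lambda$, and after that it runs at most one job.

\begin{observation}\label{obs:peak}
If $\SLF(t_0)\ne\varnothing$, then there is a number $\lambda\ge0$ such that
\begin{enumerate}[(i),nosep]
\item whenever SLF runs a job during $(t_0,t_1)$, that job has estimate at most
$\lambda$, and
\item all jobs $j\in\SLF(t_0)$ have $e_j(t_1)\ge\alpha\lambda$, and all but at most one
have $r_j(t_1)\ge\lambda$.
\end{enumerate}
\end{observation}

\begin{proof}
Running an unknown job raises its estimate, running a known job lowers it, and the
estimate of a waiting job stays fixed. Hence, once SLF runs a known job, it keeps running
that job until $t_1$. So for some $s\in[t_0,t_1]$, it runs only unknown jobs during
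$(t_0,s)$ and a single known job during $(s,t_1)$; either interval may be empty.

Let $\lambda:=\min_{j\in\SLF(t_0)}\eta_j(s)$. The minimum estimate rises before $s$ and
falls after $s$, which gives~(i). By~\eqref{eq:estimate}, every $j\in\SLF(t_0)$ has
$e_j(s)\ge\alpha\lambda$ and $r_j(s)\ge\lambda$. At most one job runs during $(s,t_1)$,
which gives~(ii).
\end{proof}

Completed jobs contribute zero, so the truncated volumes at time $t_1$, leaving out any
jobs that arrive exactly at $t_1$, are
\[
f(x):=\sum_{j\in\SLF(t_0)}w_j(t_1,x)
\qquad\text{and}\qquad
f^*(x):=\sum_{j\in\OPT(t_0)}\min\{r^*_j(t_1),\,kx\}.
\]

\begin{lemma}[Single Step]\label{lem:step}
If $W(t_0,x)\le W^*(t_0,x)$ for all $x\ge0$, then $f(x)\le f^*(x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Let $n:=|\SLF(t_0)|$. If $n=0$, then $f=0$ and we are done. Otherwise SLF is busy
throughout $(t_0,t_1)$, and we take $\lambda$ from Observation~\ref{obs:peak}.

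\medskip\noindent\emph{Large thresholds: $x\ge\lambda$.}
We use Observation~\ref{obs:peak}(i). While SLF runs an unknown job $j$, we have
$e_j=\alpha\eta_j\le\alpha x$, so $w_j=\min\{p_j,x/\eps\}-e_j$ by~\eqref{eq:cases}.
While it runs a known job $j$, we have $r_j=\eta_j\le x$, so $w_j=r_j=p_j-e_j$. In both
cases $w_j$ drops by exactly the work done on $j$. In the optimal schedule,
$\min\{r^*_j,kx\}$ drops by at most the work done on $j$. Therefore
\[
f(x)=W(t_0,x)-(t_1-t_0)\le W^*(t_0,x)-(t_1-t_0)\le f^*(x).
\]

\medskip\noindent\emph{Small thresholds: $x<\lambda$.}
By Observation~\ref{obs:peak}(ii) and~\eqref{eq:cases}, for every $y\in[0,\lambda]$ we have
$f(y)=\sum_{j\in\SLF(t_0)}\min\{r_j(t_1),y\}$, and at least $n-1$ of these $n$ jobs have
$r_j(t_1)\ge\lambda$. Thus
\begin{equation}\label{eq:alg}
f(x)\le nx
\qquad\text{and}\qquad
f(\lambda)-f(x)\ge(n-1)(\lambda-x).
\end{equation}
Let $m$ be the number of jobs $j\in\OPT(t_0)$ with $r^*_j(t_1)>kx$. Each of them
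contributes $kx$ to $f^*(x)$, and only their terms grow when the threshold is raised from
$x$ to $\lambda$. Thus
\begin{equation}\label{eq:opt}
f^*(x)\ge kmx
\qquad\text{and}\qquad
f^*(\lambda)-f^*(x)\le km(\lambda-x).
\end{equation}
If $km\ge n$, the first inequalities in \eqref{eq:alg} and \eqref{eq:opt} give
$f(x)\le f^*(x)$. Otherwise $km\le n-1$, because $km$ is an integer. Then the second
inequalities give
\[
f^*(x)-f(x)\ge f^*(\lambda)-f(\lambda),
\]
and the right-hand side is nonnegative because $\lambda$ is a large threshold.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:invariant}}\label{sec:induction}

An arriving job $j$ adds $\min\{p_j,x/\eps\}$ to $W$ and $\min\{p_j,kx\}$ to $W^*$.
Since $k\ge1/\eps$, arrivals preserve the invariant. In particular, it holds at time $0$.
Given $t>0$, cut $[0,t]$ at the finitely many arrival times and completion times of SLF.
If the invariant holds at the start of a piece $[t_0,t_1]$, then by Lemma~\ref{lem:step}
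it holds at $t_1$ before the jobs arriving at $t_1$ are added, and hence also after they
are added. By induction, it holds at time $t$. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}. The two properties of $k=\factor$ were
used once each: $k\ge1/\eps$ for arrivals, and integrality for small thresholds.

\begin{remark}
Lemma~\ref{lem:invariant} also recovers the stronger prefix bound of~\cite{G25}: at any
time and for any integer $\ell\ge1$, the $k\ell$ largest remaining times in SLF's queue sum
to at least the $\ell$ largest in the optimal queue, where both lists are padded with
zeros. Indeed, neither schedule idles while it has active jobs, so
$\sum_j r_j=\sum_j r^*_j$. Since $w_j\ge\min\{r_j,x\}$, the lemma gives
\[
k\ell x+\sum_j\max\{r_j-x,0\}\ \ge\ k\ell x+\sum_j\max\{r^*_j-kx,0\}.
\]
If $x$ is the $(k\ell)$-th largest $r_j$, then the left side is the sum of the $k\ell$
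largest $r_j$. The right side is at least the sum of any $\ell$ of the $r^*_j$.
\end{remark}

\end{document}
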